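# Uniform and asymptotically exact control of the false discovery rate for arbitrarily correlated, asymptotically normal statistics

Claude

*Autonomous unpublished manuscript*

**Abstract** We study two-sided tests of $s$ parameters with control of the *false discovery rate* (FDR) at level $\alpha$. Romano, Shaikh and Wolf (Test 17:417–442, 2008) justify a bootstrap stepdown procedure when $s$ and the distribution of the data are fixed and the null statistics have an exchangeable limit. We show that their procedure can exceed $\alpha$ without exchangeability, and also under local alternatives with it. We then construct a randomized procedure that controls the FDR asymptotically and uniformly over all effect sizes and unknown correlation matrices. It applies to a fixed number of uniformly asymptotically normal estimators with uniformly consistent covariance estimates, and to means of i.i.d. vectors with sub-exponential coordinates when $\log s=o(n^{2/45})$. With $s_0$ true hypotheses, one version has FDR $\alpha s_0/s+o(1)$, the value that the Benjamini–Hochberg procedure attains under independence. The construction is computationally very expensive. A one-step variant, which needs only $s$ univariate integrals, retains uniform control but is not shown to be exact.

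**Keywords** Conditional calibration · Coupling · False discovery rate · Multiple testing · Uniform validity

**Mathematics Subject Classification** 62G09 · 62G10 · 62G20 · 62J15

## 1 Introduction

Suppose that $s$ null hypotheses are to be tested on one sample of size $n$. The *false discovery rate* (FDR) of Benjamini and Hochberg (1995) is the expected share of true hypotheses among those rejected. When the $p$-values are independent and $s_0$ of them are null and uniform, their procedure (BH) has FDR exactly $\alpha s_0/s$. Under dependence its FDR can lie on either side of this value. The correction of Benjamini and Yekutieli (2001) (BY) restores control, but divides the level by about $\log s$.

The sample itself carries information about the dependence. Romano, Shaikh and Wolf (2008a), henceforth RSW, extract it with the bootstrap. Their Theorem 1 gives $\limsup_n\mathrm{FDR}_P\le\alpha$ for a stepdown procedure, subject to three restrictions: the limit law of the null statistics is exchangeable, the distribution $P$ is fixed, and $s$ is fixed. Their rejoinder (2008b) names the removal of each as an open problem.

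This paper removes all three for two-sided tests based on asymptotically normal statistics. A new procedure is needed, since we show that neither of the first two restrictions can simply be deleted from their theorem. The main consequence of our results is the following. For means of i.i.d. vectors whose standardized coordinates are uniformly sub-exponential, and $\log s=o(n^{2/45})$, there is a procedure with

$$\sup_P\Big|\mathrm{FDR}_P-\frac{s_0}{s}\alpha\Big|\to0 .$$

Nothing is assumed about the correlations, or about the number and size of the effects. The procedure rejects whatever BY rejects at level $\alpha-o(1)$. With probability tending to one, the same holds for BH if the coordinates are uncorrelated, or if the correlation matrix is sparse and BH makes enough rejections.

The procedure has limitations. It is randomized, and it does not cover the non-normal limits that RSW allow. Its cost makes it a statement about what is attainable rather than a practical algorithm. We therefore also give a one-step variant, for which we prove uniform control only.

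Section 2 fixes notation, and Sect. 3 reviews earlier methods. Section 4 contains the two counterexamples and motivates the construction, which is analyzed in Sect. 5. Section 6 treats a growing number of means, and Sect. 7 the one-step variant. Section 8 closes with open questions.

## 2 Setup and notation

The data have distribution $P\in\Omega_n$, and we test

$$H_j:\theta_j(P)=\theta_{0,j}\quad\text{vs.}\quad H_j':\theta_j(P)\ne\theta_{0,j},\qquad j=1,\dots,s .$$

Let $T_n$ be the vector of signed statistics $T_{n,j}=\sqrt n(\hat\theta_{n,j}-\theta_{0,j})/\hat\sigma_{n,j}$. Let $\hat\Sigma_n$ be an estimate of its approximate correlation matrix $\Sigma=\Sigma(P)$. Both matrices are positive semidefinite with unit diagonal, and either may be singular. The $i$th column of $\Sigma$ is $\Sigma_i$.

Write $I(P)$ for the set of true hypotheses and $s_0=|I(P)|$. A rejection set $\hat R$ has

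$$\mathrm{FDR}_P=E_P\Big[\frac{|\hat R\cap I(P)|}{\max\{|\hat R|,1\}}\Big].$$

The level $\alpha\in(0,1)$ is fixed throughout. We call a procedure *uniformly asymptotically valid* if

$$\limsup_{n\to\infty}\ \sup_{P\in\Omega_n}\mathrm{FDR}_P\le\alpha. \tag{1}$$

For a vector or matrix, $\|\cdot\|$ is the largest absolute entry. The vector $[z]_M$ is obtained by clipping each coordinate of $z$ to $[-M,M]$. We put $h_r=\sum_{j\le r}1/j$, with $h_0=0$. The standard normal density and upper tail are $\phi$ and $\bar\Phi$, and $Z$ always denotes a standard normal variable.

## 3 Previous methods for control of the FDR

**Methods based on marginal $p$-values.** BH is valid under positive regression dependence, and BY, which is BH at level $\alpha/h_s$, is always valid (Benjamini and Yekutieli 2001). For growing $s$, Storey et al. (2004) and Liu and Shao (2014) obtain asymptotic control under weak dependence. The latter treat non-normal data and bootstrap $p$-values.

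Some restriction on the dependence is necessary. Dobriban (2026) shows that BH can fail for two-sided normal tests, and Lei (2026) that its FDR is not bounded by any constant multiple of the nominal level. Building on Su (2018), Wei (2026) bounds the FDR of BH at level $q$ by a multiple of $q\log(1/q)$ for small $q$ under any normal dependence.

**Resampling methods.** The RSW procedure extends that of Troendle (2000). Its $j$th critical value is the smallest one for which the bootstrap FDR is at most $\alpha$, when the $j$ least significant hypotheses are treated as true and the others as already rejected. RSW also give a subsampling procedure that does not need exchangeability, again for fixed $s$ and $P$. For the familywise error rate, Chernozhukov et al. (2013) justify the bootstrap with exponentially many hypotheses and unrestricted correlation. Their argument approximates maxima, which do not determine the FDR.

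**Conditional calibration.** The work closest to ours is Fithian and Lei (2022). They bound each hypothesis's contribution to the FDR conditionally on a statistic that removes the nuisance parameters. For normal statistics whose covariance is known up to scale, this gives $\mathrm{FDR}\le\alpha s_0/s$ in finite samples. We take from them the conditioning, the ordering by BH-adjusted $p$-values, the idea of iterating the calibration, and the pruning step of Sect. 7. Ramdas (2026) enlarges their rejection set under the same model assumptions. Ghosh and Sarkar (2026) allow an unknown covariance by another method, assuming normality and an independent Wishart estimate with at least $s$ degrees of freedom.

Our contribution is to show that a suitably arranged iteration uses up the whole error budget and is stable in the maximum norm. This stability is enough to dispense with both known correlations and normal data, even when $s$ is much larger than $n$.

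## 4 Motivation for methods

Both examples below use normal data, $t$-statistics and Efron's bootstrap. Their covariance matrices are singular, which RSW allow (see their Remark 3). The bootstrap law converges to the normal limit, and each limiting equation for a critical value crosses $\alpha$ continuously and strictly. Hence, for each of the finitely many orderings of the statistics, the bootstrap critical values converge in probability to the roots computed below.

**Example 1 (Exchangeability cannot be deleted)** Let $s=4$, $\alpha<1/4$ and $\theta_{0,j}=0$. Each observation is distributed as $(A_1,A_1,A_2,1+A_3)$, with the $A_j$ independent standard normal. All assumptions of RSW's Theorem 1 hold except exchangeability.

With probability tending to one, $H_4$ is rejected first. The three null $p$-values converge in law to $(U,U,U')$, with $U,U'$ independent uniforms. We express critical values as $p$-value thresholds. When $j$ hypotheses are treated as true, rejecting $k$ of them gives a false discovery proportion of $k/(4-j+k)$.

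For $j=1$ the threshold is $4\alpha$. For $j=2$ it depends on the ordering.

- If $U'<U$, the two least significant statistics coincide, and the threshold is $2\alpha$.
- If $U<U'$, they are independent, and the threshold $b'$ solves $\frac13(2b-b^2)+\frac16(8\alpha b-b^2)=\alpha$. Evaluating the left side at $\alpha$ and $2\alpha$ shows that $\alpha<b'<2\alpha$.

Now take fixed thresholds $a\le b\le4\alpha$ for $j=3,2,1$, respectively. The events $\{U<U'\}$ and $\{U'<U\}$ contribute to the FDR the amounts

$$f(a)=\tfrac23\big(a-\tfrac{a^2}2\big)+\tfrac1{12}\big(4\alpha a-\tfrac{a^2}2\big),\qquad g(a,b)=\tfrac12\big(a-\tfrac{a^2}2\big)+\tfrac14\big(ab-\tfrac{a^2}2\big).$$

The threshold for $j=3$ is the root $a(b)$ of $f(a)+g(a,b)=\alpha$. It is below $\alpha$, because $\frac76(\alpha-\alpha^2/2)>\alpha$, and it is strictly decreasing in $b$. The limiting FDR is therefore

$$f(a(b'))+g(a(2\alpha),2\alpha)>f(a(2\alpha))+g(a(2\alpha),2\alpha)=\alpha .$$

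The excess is small: the limit is about $0.1008$ when $\alpha=0.1$.

**Example 2 (Control is not uniform)** Let $s=2$ and $\alpha<1/2$, and define $c_1,c_2$ by $\bar\Phi(c_1)=\alpha$ and $\bar\Phi(c_2)=\alpha/2$. Each observation is distributed as $(A_1,A_1-2c_2/\sqrt n)$. The centered statistics are exchangeable, and the critical values tend to $c_1$ and $c_2$.

The absolute statistics converge in law to $(|Z|,|Z-2c_2|)$. The larger of these exceeds $c_2$ almost surely. So, in the limit, a hypothesis is rejected exactly when its statistic exceeds $c_1$, and the FDR tends to

$$\tfrac12P\{|Z|\ge c_1\}+\tfrac12P\{|Z-2c_2|<c_1\}>\alpha .$$

This is about $0.111$ when $\alpha=0.1$.

In Example 2 the false hypothesis is sometimes missed precisely when the true one is rejected. Conditional calibration accounts for this. If $T\sim N(\nu,\Sigma)$ and $\nu_i=0$, then $T_i$ is standard normal and independent of $T-T_i\Sigma_i$. Replacing $T$ by $T+(Z-T_i)\Sigma_i$ thus resamples one direction without knowledge of $\nu$.

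To allot exactly $\alpha/s$ to $H_i$, one needs the number of rejections at each resampled point, which leads to a recursion. Rejection counts are discontinuous, so small errors in $\hat\Sigma_n$ or in the normal approximation could change the result greatly. We lower the level slightly at each stage, so that the rejection sets computed from nearby inputs interlace. We then stop at a random stage, where the rejection set is unlikely to be shrinking quickly.

## 5 A recursive resampling approach

The procedure has one tuning constant $\eta\in(0,1/8]$. Define $\gamma,\tau,K,M,\delta$ by

$$\gamma=\frac{\alpha\eta}{4s},\quad 2\bar\Phi(\tau)=\gamma^2,\quad K=3+\Big\lceil\frac{16h_s}{\alpha\eta}\Big\rceil,\quad M=(K+2)\tau+1,\quad \delta=\frac{\eta^2}{4K^{5/2}(\tau+1)} .$$

For $z\in\mathbb R^s$, let $p_j(z)=2\bar\Phi(\min\{|z_j|,\tau\})$, with ordered values $p_{(1)}(z)\le\dots\le p_{(s)}(z)$. For $v\ge0$, put

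$$q_i(z)=\min_{1\le r\le s}\frac sr\max\{p_i(z),p_{(r)}(z)\},\qquad \lambda_i(z,v)=v-\log q_i(z).$$

The $q_i$ are the BH-adjusted $p$-values, and $p_i\le q_i\le sp_i$. For $c\ge s\gamma^2$ the truncation at $\tau$ has no effect on $\mathrm{BH}_c(z)=\{i:q_i(z)\le c\}$, which is then the usual BH rejection set.

There are two versions of the procedure, according to the choice of a divisor:

$$m(z)=s\quad\text{(plain)},\qquad m(z)=\sum_{j}\min\{1,p_j(z)/\gamma\}\quad\text{(adaptive)}.$$

The second discounts hypotheses that are clearly false, in line with a suggestion in Romano et al. (2008b). Since $\phi(x)/\bar\Phi(x)\le x+1$ for $x\ge0$,

$$\log p_j,\ \log q_j\text{ and }\log m\text{ are }(\tau+1)\text{-Lipschitz functions of }[z]_\tau\text{ in the norm }\|\cdot\|. \tag{2}$$

A *rule* is a measurable map $R$ from pairs $(z,v)$ to subsets of $\{1,\dots,s\}$. Let $V$ be exponential with mean $\eta$ and independent of $Z$, so that $Ee^V=1/(1-\eta)$. Write $z^{i,t}=z+(t-z_i)\Sigma_i$, and define

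$$G_i(z,v;R,\Sigma)=E\left[\frac{1\{|Z|\le\tau,\ \lambda_i(z^{i,Z},V)\ge\lambda_i(z,v)\}}{|R(z^{i,Z},V)\cup\{i\}|}\right]. \tag{3}$$

This is the resampled contribution of $H_i$ to the FDR if it is rejected whenever its score is at least the observed one, with $R$ supplying the number of rejections.

**Algorithm 5.1**

1. Set $R_0=R_1=\{1,\dots,s\}$. For $2\le k\le K+1$, let $\alpha_k=\alpha(1-\eta)e^{-k\eta/K}$ and
$$R_k(z,v;\Sigma)=\{i:\ m(z)\,G_i(z,v;R_{k-2}(\cdot\,;\Sigma),\Sigma)\le\alpha_k\}.$$
2. Draw $V$ as above and $\kappa$ uniformly from $\{4,\dots,K\}$, independently of each other and of the data.
3. Reject the hypotheses in $\hat R=R_\kappa(T_n,V;\hat\Sigma_n)$.

Note that $(1-3\eta)\alpha\le\alpha_k\le(1-\eta)\alpha$.

*Remark 1* We treat the expectations (3) as computed exactly. Evaluating each at $N$ points would take of order $(sN)^{K/2}$ evaluations in all, which is prohibitive in practice.

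We need normality in only one direction at a time. Let

$$d\big((z,\Sigma),(z',\Sigma')\big)=\|[z]_M-[z']_M\|+K\tau\|\Sigma-\Sigma'\| .$$

For $x>0$, let $\epsilon_n(x,P)$ be the infimum of the numbers $\epsilon\ge0$ with the following property. For each $i\in I(P)$, the data can be realized on one probability space with a standard normal $Z$ and a random vector $S$ independent of $Z$, with $S_i=0$, such that

$$P\big\{d\big((T_n,\hat\Sigma_n),(S+Z\Sigma_i,\Sigma)\big)>x\big\}\le\epsilon. \tag{4}$$

The coupling may depend on $i$, and the law of $S$ is unrestricted.

**Theorem 1** *Fix $n$, $s$ and $P$, and let $\epsilon=\epsilon_n(\delta,P)$. Algorithm 5.1 has the following properties.*

(i) *For both versions, $\mathrm{FDR}_P\le\alpha+2s\epsilon$.*

(ii) *For the plain version, $|\mathrm{FDR}_P-\alpha s_0/s|\le4\alpha\eta+2s\epsilon$.*

(iii) *For the adaptive version and any $\bar s\in\{1,\dots,s\}$,*
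$$\mathrm{FDR}_P\ge(1-4\eta)\min\Big\{\frac{\alpha s_0}{\bar s},\frac{s_0}s\Big\}-s\epsilon-sP\big\{\#\{j:|T_{n,j}|<\tau+1\}>\bar s\big\}.$$

The proof rests on three lemmas.

**Lemma 1** *Let $0\le k\le K+1$.*

(a) *If $|z_i|\ge\tau$, then $i\in R_k(z,v;\Sigma)$.*

(b) *If $z$ and $z'$ differ only in coordinates where both are at least $(k+1)\tau$ in absolute value, then $R_k(z,v;\Sigma)=R_k(z',v;\Sigma)$.*

(c) *Let $R$ be a rule and $a>0$. Let $z=S+Z\Sigma_i$, where $S,Z,V$ are independent and $S_i=0$. Then*
$$\min\Big\{a,\frac{1-\gamma^2}s\Big\}\le E\left[\frac{1\{|Z|\le\tau,\ G_i(z,V;R,\Sigma)\le a\}}{|R(z,V)\cup\{i\}|}\right]\le a .$$

*Proof* (a) Here $q_i(z)\le s\gamma^2$, so the event in (3) implies $2\bar\Phi(|Z|)\le e^Vs\gamma^2$. Hence $m(z)G_i\le s^2\gamma^2/(1-\eta)\le(1-3\eta)\alpha$.

(b) The claim is trivial for $k\le1$. For $k\ge2$ the two vectors have the same $p$-values, and by (a) we need only consider indices with $z_i=z_i'\in(-\tau,\tau)$. For $|t|\le\tau$, the points $z^{i,t}$ and $z'^{\,i,t}$ arise by adding the same vector, of norm at most $2\tau$. They therefore have the same $p$-values and satisfy the hypothesis for $k-2$. By induction, the integrands in (3) agree.

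(c) Condition on $S$, and note that $z^{i,t}=S+t\Sigma_i$. Let $\mu$ be the measure on $[-\tau,\tau]\times[0,\infty)$ with density

$$\frac{\phi(t)\,\eta^{-1}e^{-w/\eta}}{|R(S+t\Sigma_i,w)\cup\{i\}|}.$$

Its total mass $\bar\mu$ is at least $(1-\gamma^2)/s$. Put $\Lambda(t,w)=\lambda_i(S+t\Sigma_i,w)$ and $g(c)=\mu\{\Lambda\ge c\}$. The function $g$ is continuous, because $\Lambda$ is $w$ plus a function of $t$. Also $G_i(z,V;R,\Sigma)=g(\Lambda(Z,V))$. The conditional expectation is thus $\mu\{g(\Lambda)\le a\}$, which equals $\min\{a,\bar\mu\}$ by the probability integral transform. □

One resampling step can double an error in the maximum norm. The next lemma shows that repeated steps do not compound this. It is the orthogonality argument familiar from Kaczmarz's projection method.

**Lemma 2** *Let $\Sigma$ be a correlation matrix and $\Pi_ie=e-e_i\Sigma_i$. For any indices $i_1,\dots,i_l$,*
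$$\|\Pi_{i_l}\cdots\Pi_{i_1}e\|\le(1+\sqrt l)\|e\| .$$

*Proof* Write $\Sigma_{ij}=\langle u_i,u_j\rangle$ with Euclidean unit vectors $u_j$. The map $\Pi_i$ sends the vector $(e_j-\langle x,u_j\rangle)_j$ to $(e_j-\langle x',u_j\rangle)_j$, where

$$x'=(x-\langle x,u_i\rangle u_i)+e_iu_i .$$

The two summands are orthogonal, so $\langle x',x'\rangle\le\langle x,x\rangle+\|e\|^2$. Starting from $x=0$, the length of $x$ after $l$ steps is at most $\sqrt l\,\|e\|$. □

**Lemma 3 (Interlacing)** *If $d((z,\Sigma),(z',\Sigma'))\le\delta$, then for $0\le k\le K$ and $v\ge0$,*
$$R_{k+1}(z',v;\Sigma')\subseteq R_k(z,v;\Sigma).$$
*In particular, the sets $R_k(z,v;\Sigma)$ decrease with $k$.*

*Proof* If $\max\{|z_j|,|z'_j|\}\ge M$, then both are at least $(K+2)\tau$. By Lemma 1(b) we may replace $z_j'$ by $z_j$ in all such coordinates. So assume that $\|z'-z\|+K\tau\Delta\le\delta$, where $\Delta=\|\Sigma-\Sigma'\|$.

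Form the maps $\Pi_i$ from $\Sigma'$. Let $\|e\|_{(k)}$ be the maximum of $\|\Pi_{i_l}\cdots\Pi_{i_1}e\|$ over all index sequences of length $0\le l\le k$. This is a norm, and by Lemma 2 it lies between $\|e\|$ and $2\sqrt K\|e\|$. Call a pair of vectors $(z,z')$ *$k$-close* if

$$\|z'-z\|_{(k)}+2\sqrt K\,k\tau\Delta\le2\sqrt K\,\delta .$$

The given pair is $k$-close for every $k\le K$. By (2), for any $k$-close pair the values of $\log q_i$, and those of $\log m$, differ by at most

$$\chi=2\sqrt K\,\delta(\tau+1)=\frac{\eta^2}{2K^2}.$$

We prove by induction that, for all $k$-close pairs and all $v,v'\ge0$,

$$v'\le v+(K-k)\chi\quad\Longrightarrow\quad R_{k+1}(z',v';\Sigma')\subseteq R_k(z,v;\Sigma). \tag{5}$$

This is trivial for $k\le1$. Let $k\ge2$ and $i\in R_{k+1}(z',v';\Sigma')$. By Lemma 1(a) we may assume that $|z_i|<\tau$. For $|t|\le\tau$, put $y=z+(t-z_i)\Sigma_i$ and $y'=z'+(t-z_i')\Sigma_i'$. Then

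$$y'-y=\Pi_i(z'-z)+(t-z_i)(\Sigma_i'-\Sigma_i).$$

Hence $\|y'-y\|_{(k-2)}\le\|z'-z\|_{(k)}+4\sqrt K\tau\Delta$, so $(y,y')$ is $(k-2)$-close. Let $u=(K-k+2)\chi$. For every $w\ge0$, the induction hypothesis gives

$$R_{k-1}(y',w+u;\Sigma')\subseteq R_{k-2}(y,w;\Sigma).$$

Moreover,

$$\lambda_i(y',w+u)-\lambda_i(y,w)\ \ge\ u-\chi\ \ge\ \lambda_i(z',v')-\lambda_i(z,v).$$

So the integrand in (3) for the primed problem at $(t,w+u)$ is at least that for the unprimed problem at $(t,w)$. Shifting $w$ by $u$ multiplies the density of $V$ by $e^{-u/\eta}$. Therefore

$$m(z)\,G_i(z,v;R_{k-2},\Sigma)\le e^{\chi+u/\eta}\,m(z')\,G_i(z',v';R_{k-1},\Sigma')\le e^{\chi+u/\eta}\alpha_{k+1}.$$

Since $\chi+u/\eta\le2K\chi/\eta=\eta/K$, the right side is at most $\alpha_k$. This proves (5). □

*Proof of Theorem 1* We may assume that $s_0\ge1$. It suffices to prove the bounds for each $\epsilon>\epsilon_n(\delta,P)$. Put

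$$\hat R_k=R_k(T_n,V;\hat\Sigma_n),\qquad r_k=|\hat R_k|,\qquad F_k=|\hat R_k\cap I(P)|,$$

and read $0/0$ as $0$. For $i\in I(P)$, take a coupling satisfying (4) with $x=\delta$, and let $V$ be independent of it. Put $z=S+Z\Sigma_i$ and $R_k^\circ=R_k(z,V;\Sigma)$. Let $A$ be the event that the distance in (4) is at most $\delta$. On $A$, Lemma 3 gives

$$\hat R_{k+1}\subseteq R_k^\circ,\qquad R_{k+1}^\circ\subseteq\hat R_k\qquad(0\le k\le K). \tag{6}$$

By (2), $\log p_j(T_n)$ and $\log p_j(z)$ differ by at most $\eta$ on $A$, for every $j$.

*Upper bound.* Let $\mathcal E$ be the event that $p_j(T_n)\ge e^\eta\gamma$ for all $j\in I(P)$. Using the coupling of each true hypothesis in turn,

$$P(\mathcal E^c)\le s(e^{2\eta}\gamma+\epsilon)\le\alpha\eta/2+s\epsilon .$$

On $A\cap\mathcal E$ we have $m(z)\ge\underline m$, where $\underline m=s$ for the plain version and $\underline m=s_0$ for the adaptive one.

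Fix $4\le k\le K$. By (6), $\hat R_k\subseteq R^\circ_{k-1}$ and $R^\circ_{k-3}\subseteq\hat R_{k-4}$ on $A$. Thus, on $A\cap\mathcal E$,

$$\frac{1\{i\in\hat R_k\}}{r_{k-4}}\le\frac{1\{G_i(z,V;R_{k-3},\Sigma)\le(1-\eta)\alpha/\underline m\}}{|R^\circ_{k-3}\cup\{i\}|}.$$

By Lemma 1(c), the expectation of the left side over $\mathcal E$ is at most $(1-\eta)\alpha/\underline m+\gamma^2+\epsilon$. Sum over $i\in I(P)$, and use $F_k\le r_{k-4}$ on $\mathcal E^c$ and $s\gamma^2\le\alpha\eta/4$. This yields

$$E\Big[\frac{F_k}{r_{k-4}}\Big]\le(1-\eta)\alpha\frac{s_0}{\underline m}+\frac34\alpha\eta+2s\epsilon .$$

Since $F_k\le r_k\le r_{k-4}$,

$$\frac{F_k}{r_k}-\frac{F_k}{r_{k-4}}\le\frac{r_{k-4}-r_k}{r_{k-4}}\le h_{r_{k-4}}-h_{r_k}.$$

The sum of the right side over $4\le k\le K$ telescopes to at most $4h_s$. Its average is thus at most $4h_s/(K-3)\le\alpha\eta/4$. Averaging over $\kappa$ gives

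$$\mathrm{FDR}_P\le(1-\eta)\alpha\frac{s_0}{\underline m}+\alpha\eta+2s\epsilon .$$

This proves (i) and the upper bound in (ii).

*Lower bound.* For the plain version take $\bar s=s$. Let $\mathcal E'$ be the event that at most $\bar s$ of the $|T_{n,j}|$ are below $\tau+1$. On $A\cap\mathcal E'$, all other coordinates have $p_j(z)=\gamma^2$. So, in either version,

$$m(z)\le\bar s+s\gamma\le(1+\eta)\bar s .$$

With $a=(1-4\eta)\alpha/\bar s$, it follows that $m(z)a\le\alpha_{k+1}$. By (6), $R^\circ_{k+1}\subseteq\hat R_k\subseteq R^\circ_{k-1}$. Thus, on $A\cap\mathcal E'$,

$$\frac{1\{i\in\hat R_k\}}{r_k}\ge\frac{1\{G_i(z,V;R_{k-1},\Sigma)\le a\}}{|R^\circ_{k-1}\cup\{i\}|}.$$

By Lemma 1(c), the left side has expectation at least $\min\{a,(1-\gamma^2)/s\}-\epsilon-P(\mathcal E'^c)$. Summing over $i\in I(P)$ and averaging over $\kappa$ proves (iii) and the lower bound in (ii). □

Using up the error budget is of value only if it yields rejections. Adapting a term of Fithian and Lei (2022), call a rule $R$ *safe for* $\Sigma$ if

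$$i\in R(z,v)\quad\Longrightarrow\quad G_i(z,v;R,\Sigma)\le(1-3\eta)\alpha/s .$$

Such a rule passes the calibration with its own rejection count. It may be designed with knowledge of $\Sigma$.

**Theorem 2** *For both versions of Algorithm 5.1, $\hat R$ always contains the BY rejections at level $(1-4\eta)\alpha$. On the event $K\tau\|\hat\Sigma_n-\Sigma\|\le\delta$, it also contains*

(i) *$R(T_n,V)$, for every rule $R$ that is safe for $\Sigma$;*

(ii) *$\mathrm{BH}_{(1-4\eta)\alpha}(T_n)$, if $\Sigma$ is the identity;*

(iii) *$\mathrm{BH}_{(1-6\eta)\alpha}(T_n)$, if each column of $\Sigma$ has at most $D$ nonzero entries and this set has at least $2KD/\eta$ elements.*

*Proof* Enlarging $R$ decreases (3), and $m\le s$. By induction, a safe rule is therefore contained in $R_k(\cdot\,;\Sigma)$ for every $k\le K+1$. On the stated event, Lemma 3 gives $R_{K+1}(T_n,V;\Sigma)\subseteq\hat R$. This proves (i).

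Next consider $R(z,v)=\mathrm{BH}_{be^v}(z)$. Put $c=be^V$ and $U=2\bar\Phi(|Z|)$. If $i\in R(z,v)$, the event in (3) implies $i\in\mathrm{BH}_c(z^{i,Z})$. It thus implies $U\le cr/s$, where $r=|\mathrm{BH}_c(z^{i,Z})|$.

We now use the two arguments of Benjamini and Yekutieli (2001). Given $V$, the expectation in (3) is at most

$$E\big[1\{U\le c\}/\lceil sU/c\rceil\,\big|\,V\big]\le ch_s/s .$$

If $\Sigma$ is the identity, then $r$ does not depend on $Z$ as long as $i$ is rejected, and the bound improves to $c/s$. Since $Ec=b/(1-\eta)$, the choice $b=(1-4\eta)\alpha/h_s$ is safe for every correlation matrix, including $\hat\Sigma_n$. The choice $b=(1-4\eta)\alpha$ is safe for the identity. This proves the first assertion and (ii).

For (iii), let $b=(1-5\eta)\alpha$. Let $\mathcal Z_k$ be the set of $z$ such that

$$\#\{j:p_j(z)\le br/s\}\ge r+kD\quad\text{for some integer } r\ge KD/\eta .$$

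If the set in (iii) has $r'\ge2KD/\eta$ elements, the choice $r=\lceil(1-\eta)r'\rceil$ shows that $T_n\in\mathcal Z_{K+1}$. It remains to show, by induction on $k$, that $\mathrm{BH}_{be^v}(z)\subseteq R_k(z,v;\Sigma)$ for $z\in\mathcal Z_k$.

Let $k\ge2$, $z\in\mathcal Z_k$ and $i\in\mathrm{BH}_{be^v}(z)$. At most $D$ coordinates of $z^{i,t}$ vary with $t$, so $z^{i,t}\in\mathcal Z_{k-2}$. Let $\rho_+(c)$ and $\rho_-(c)$ be the BH counts at level $c$ when the $p$-values of these coordinates are set to $0$ and to $\infty$, respectively. By the induction hypothesis, the integrand of $G_i(z,v;R_{k-2},\Sigma)$ is at most

$$1\{U\le c\rho_+(c)/s\}\,\min\{1/\rho_-(c),\ c/(sU)\}.$$

Given $V$, this has expectation at most $(c/s)\{1+\log(\rho_+(c)/\rho_-(c))\}$.

Define $u$ by $e^{-u}=1-\eta/K$, so that $u\le\eta^2/h_s$. For $c\ge b$ we have $\rho_+(c)\ge\rho_-(c)\ge KD/\eta$, and hence $\rho_+(c)-D\ge e^{-u}\rho_+(c)$. At least $\rho_+(c)-D$ of the fixed $p$-values are at most $c\rho_+(c)/s$. It follows that $\rho_-(ce^u)\ge e^{-u}\rho_+(c)$.

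Put $f(w)=\log\rho_-(be^w)$. The logarithm above is then at most $u+f(V+u)-f(V)$. As $f$ is nondecreasing with values in $[0,\log s]$, we have $\int_0^\infty\{f(w+u)-f(w)\}\,dw\le u\log s$. Also, $e^w$ times the density of $V$ is at most $1/\eta$. Consequently,

$$G_i\le\frac bs\Big\{\frac{1+u}{1-\eta}+\frac{u\log s}\eta\Big\}\le\frac bs\,\frac{1+\eta}{1-\eta}\le\frac{(1-3\eta)\alpha}s,$$

which completes the induction. □

We now apply Theorem 1 with $s$ fixed. For positive constants $\sigma_j=\sigma_j(P)$, put $W_{n,j}=\sqrt n(\hat\theta_{n,j}-\theta_j)/\sigma_j$ and $\nu_j=\sqrt n(\theta_j-\theta_{0,j})/\sigma_j$. The elementary inequality $|[x/r]_M-[x]_M|\le M|r-1|$, valid for $r>0$, gives

$$\|[T_n]_M-[\nu+W_n]_M\|\le M\max_j|\hat\sigma_{n,j}/\sigma_j-1|. \tag{7}$$

**Corollary 1** *Let $s$ and $\Omega_n=\Omega$ be fixed. Suppose that, uniformly over $\Omega$, the Prokhorov distance between the law of $W_n$ and $N(0,\Sigma(P))$ tends to zero, and $\hat\sigma_{n,j}/\sigma_j\to1$ and $\|\hat\Sigma_n-\Sigma(P)\|\to0$ in probability. Then both versions satisfy (1) for every fixed $\eta$. Moreover, there is a sequence $\eta_n\to0$ for which (1) still holds and*

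(i) *the plain version satisfies $\sup_{P\in\Omega}|\mathrm{FDR}_P-\alpha s_0/s|\to0$;*

(ii) *the adaptive version satisfies $\mathrm{FDR}_P\to\min\{\alpha,s_0/s\}$ for each $P\in\Omega$.*

*Proof* By Strassen (1965), laws at Prokhorov distance less than $x$ can be coupled so that they differ by more than $x$ with probability at most $x$. Couple $W_n$ in this way with $\Gamma\sim N(0,\Sigma)$. For $i\in I(P)$, take $Z=\Gamma_i$ and $S=\nu+\Gamma-\Gamma_i\Sigma_i$. By (7), $\sup_P\epsilon_n(\delta,P)\to0$ for each fixed $\eta$. A diagonal argument gives $\eta_n\to0$, with $\eta_n\ge1/n$ eventually, along which this remains true. Theorem 1 now yields (1) and (i).

For fixed $P$, the statistics of false hypotheses grow like $\sqrt n$, while $\tau=O(\sqrt{\log n})$. If $s_0\ge1$, Theorem 1(iii) with $\bar s=s_0$ gives the lower bound in (ii). By Lemma 1(a), all false hypotheses are rejected with probability tending to one, so $\limsup_n\mathrm{FDR}_P\le s_0/s$. □

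*Remark 2* The corollary does not require independent observations. Taking $\Omega=\{P\}$, it covers the setting of RSW's Theorem 1, without exchangeability, whenever the limit law is centered normal with positive variances. Indeed, their bootstrap consistency condition then supplies a consistent covariance estimate, namely that of a centered normal law nearly closest to the bootstrap law. The statistics can be studentized with this estimate.

## 6 A growing number of hypotheses

Let $X_1,\dots,X_n$ be i.i.d. in $\mathbb R^s$, where $s=s_n$, with means $\theta_j$, variances $\sigma_j^2>0$ and correlation matrix $\Sigma$. We use the $t$-statistics and the sample correlation matrix, defined arbitrarily if a sample variance vanishes. Put $Y_{k,j}=(X_{k,j}-\theta_j)/\sigma_j$ and $L=\log(ns)$. For a fixed $B\ge1$, let $\Omega_n$ consist of all distributions with

$$\max_j E\exp(|Y_{1,j}|/B)\le2. \tag{8}$$

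Below, $C$ denotes constants that depend only on $B$ and $\alpha$. "With high probability" means outside an event of probability at most $C(ns)^{-2}$.

**Theorem 3** *Assume (8) and $L/\eta=o(n^{2/45})$. For all large $n$ and all $P\in\Omega_n$, we have $\epsilon_n(\delta,P)\le C(ns)^{-2}$, and the event in Theorem 2 holds with high probability. In particular, both versions of Algorithm 5.1 satisfy (1). If also $\eta\to0$, then*

(i) *the plain version satisfies $\sup_{P\in\Omega_n}|\mathrm{FDR}_P-\alpha s_0/s|\to0$;*

(ii) *the adaptive version satisfies $\mathrm{FDR}_P-\min\{\alpha,s_0/s\}\to0$, uniformly over those $P\in\Omega_n$ for which every false hypothesis has $|\nu_j|\ge C\sqrt L$, with $C$ large enough.*

The main step is the following coupling. Partitioning the sample space and coupling the cell counts is a standard device in strong approximation; see Koltchinskii (1994). Here we partition a single coordinate, so the number of cells does not grow with $s$.

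**Lemma 4** *Assume (8), $L\le n^{1/6}$ and $n\ge C$. For each $i$, the data can be realized with a standard normal $Z$ and a vector $S$ independent of $Z$, with $S_i=0$, such that with high probability*
$$\|W_n-S-Z\Sigma_i\|\le CL^{3/2}n^{-1/5}.$$

*Proof* We use two known facts.

First, by Hoeffding's inequality and a union bound, a sum of $r$ independent centered vectors in $\mathbb R^s$ with entries bounded by $x$ has norm at most $x\sqrt{6rL}$ with high probability.

Second, Komlós et al. (1976) show that the first $n$ partial sums of i.i.d. variables with a moment generating function finite near zero can be coupled with normal partial sums of the same mean and variance, so that the largest discrepancy exceeds $C\log n+x$ with probability at most $Ce^{-x/C}$. Apply this to Poisson variables of mean one. It follows that a Poisson variable $N'$ of mean $\ell\le n$ can be coupled with a standard normal $g$ so that

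$$P\{|N'-\ell-\sqrt\ell\,g|>C\log n+x\}\le Ce^{-x/C}. \tag{9}$$

The fractional part of $\ell$ adds Poisson and normal terms of variance at most one, which affect only the constants.

*Step 1: truncation.* Let $b=4BL$ and $\tilde Y_k=[Y_k]_b-E[Y_k]_b$. By (8), with high probability no observed entry is clipped. Also, writing $\|\cdot\|_2$ for the $L^2(P)$ norm,

$$\|Y_{1,j}-[Y_{1,j}]_b\|_2^2\le\int_0^\infty4xe^{-(b+x)/B}dx=4B^2(ns)^{-4}.$$

Thus $|E[Y_{1,j}]_b|$ and $\|\tilde Y_{1,j}-Y_{1,j}\|_2$ are at most $2B(ns)^{-2}$. We may therefore replace $W_n$ by $\tilde W=n^{-1/2}\sum_k\tilde Y_k$.

*Step 2: variation within cells.* Split $[-2b,2b]$ into $J=\lceil n^{1/5}\rceil$ intervals of length $\omega=4b/J$. For large $n$, $2B(ns)^{-2}\le\omega\le1/4$. It suffices to bound each error below by $C\omega\sqrt L$.

Label an observation by the interval containing $\tilde Y_{k,i}$, and discard labels of probability zero. Let $\pi_a$ be the probability of label $a$, and let $\mu_a\in\mathbb R^s$ be the conditional mean of $\tilde Y_k$ given that label.

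Generate the data as follows. Draw i.i.d. labels $a_1,a_2,\dots$. Independently, for each $a$, draw an i.i.d. list of observations from the conditional law given label $a$. The $k$th observation is the first unused member of list $a_k$.

Let $\zeta_{a,l}$ be the value of $\tilde Y-\mu_a$ for the $l$th member of list $a$, and let $n_a$ count label $a$ among $a_1,\dots,a_n$. Then

$$\tilde W=\frac1{\sqrt n}\sum_{k\le n}\mu_{a_k}+\frac1{\sqrt n}\sum_a\sum_{l\le n_a}\zeta_{a,l}. \tag{10}$$

Let $Q$ be the second term with $n_a$ replaced by $\lfloor n\pi_a\rfloor$. It is independent of the labels.

The variable $\sum_a|n_a-n\pi_a|$ has mean at most $\sqrt{nJ}$, and changing one label changes it by at most $2$. Since $L\le J$, the bounded differences inequality shows that $\sum_a|n_a-\lfloor n\pi_a\rfloor|\le C\sqrt{nJ}$ with high probability. Apply Hoeffding's inequality given the labels. With high probability, $Q$ differs from the second term of (10) by at most

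$$Cb\sqrt L\,(J/n)^{1/4}\le C\omega\sqrt L .$$

The $i$th coordinate of each $\zeta_{a,l}$ is bounded by $\omega$, so also $|Q_i|\le C\omega\sqrt L$ with high probability.

*Step 3: the cell counts.* Let $N$ be an independent Poisson variable of mean $n$. With high probability $|N-n|\le C\sqrt{nL}$. The $\mu_{a_k}$ are centered and bounded by $2b$. So summing to $N$ instead of $n$ changes the first term of (10) by at most $Cb\sqrt L(L/n)^{1/4}\le C\omega\sqrt L$, with high probability.

The label counts $N_a$ among $a_1,\dots,a_N$ are independent Poisson variables of means $n\pi_a$, and

$$\sum_{k\le N}\mu_{a_k}=\sum_a(N_a-n\pi_a)\mu_a .$$

Couple each $N_a$ with a standard normal $g_a$ as in (9), using fresh independent randomness for each. The $g_a$ are then independent of one another and of $Q$. Put $\Gamma=\sum_a\sqrt{\pi_a}\,g_a\mu_a$. With high probability,

$$\Big\|n^{-1/2}\sum_{k\le N}\mu_{a_k}-\Gamma\Big\|\le CbJL/\sqrt n\le C\omega\sqrt L .$$

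*Step 4: regression.* Let $\xi$ be the $i$th coordinate of $\mu_{a_1}$, and let $\varsigma=\|\xi\|_2$. Since $|\xi-\tilde Y_{1,i}|\le\omega$, we have $\|\xi-Y_{1,i}\|_2\le2\omega$. Hence $|\varsigma-1|\le2\omega$ and $\|\xi/\varsigma-Y_{1,i}\|_2\le4\omega$.

The variable $Z=\Gamma_i/\varsigma$ is standard normal. Let $\beta=E[\Gamma Z]=E[\tilde Y_1\xi]/\varsigma$. By the Cauchy–Schwarz inequality, $\|\beta-\Sigma_i\|\le5\omega$.

The vector $Q+\Gamma-\beta Z$ is independent of $Z$, and its $i$th coordinate is $Q_i$. Let $S$ be this vector with the $i$th coordinate set to zero. As $|Z|\le C\sqrt L$ with high probability,

$$\|Q+\Gamma-S-Z\Sigma_i\|\le|Q_i|+5\omega|Z|\le C\omega\sqrt L .$$

Adding the errors proves the lemma. □

*Proof of Theorem 3* Apply Hoeffding's inequality to the clipped entries of Step 1 and to their pairwise products. With high probability, the sample covariance matrix of the $Y_k$ is within $CL^{5/2}n^{-1/2}$ of $\Sigma$. The same bound follows for $\|\hat\Sigma_n-\Sigma\|$ and for $\max_j|\hat\sigma_{n,j}/\sigma_j-1|$.

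For large $n$ we have $\eta\ge1/n$, so $\tau\le C\sqrt L$, $K\le CL/\eta$ and $K\tau\le M\le CL^{3/2}/\eta$. For $i\in I(P)$ we have $\nu_i=0$, so we may add $\nu$ to the vector $S$ of Lemma 4. By (7), with high probability,

$$d\big((T_n,\hat\Sigma_n),(S+Z\Sigma_i,\Sigma)\big)\le C\big(L^{3/2}n^{-1/5}+\eta^{-1}L^4n^{-1/2}\big). \tag{11}$$

Since $\delta\ge\eta^{9/2}/(CL^3)$, the ratio of the right side to $\delta$ is at most

$$C\{(L/\eta)^{9/2}n^{-1/5}+(L/\eta)^7n^{-1/2}\}\to0 .$$

This proves the first assertions, and Theorem 1 gives (1) and (i).

For (ii), Bernstein's inequality gives $\|W_n\|\le C\sqrt L$ with high probability. If the constant in (ii) is large enough, every false hypothesis then has $|T_{n,j}|\ge\tau+1$ with high probability. We conclude as in Corollary 1(ii). □

## 7 A one-step approach

If only uniform control is wanted, the recursion can be omitted. The following is the dependence-adjusted BH procedure of Fithian and Lei (2022), with an estimated correlation matrix and small margins. Fix a pilot level $c\in(0,1)$, and put $D_i(z;c)=|\mathrm{BH}_c(z)\cup\{i\}|$.

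**Algorithm 7.1**

1. Put $T_n^{i,t}=T_n+(t-T_{n,i})\hat\Sigma_{n,i}$. Let $R^+$ be the set of $i$ for which
$$\int_{-\tau}^{\tau}\frac{1\{q_i(T_n^{i,t})\le e^{2\eta}q_i(T_n)\}}{D_i(T_n^{i,t};e^{-2\eta}c)}\,\phi(t)\,dt\le\frac{(1-\eta)\alpha}s .$$
2. Draw independent uniforms $U_1,\dots,U_s$. Reject the largest set $\hat R\subseteq R^+$ such that $U_iD_i(T_n;c)\le|\hat R|$ for all $i\in\hat R$.

**Theorem 4** *Let $\delta_1=\eta/(2\tau+2)$. Algorithm 7.1 satisfies $\mathrm{FDR}_P\le\alpha+s\epsilon_n(\delta_1,P)$. It satisfies (1) under the assumptions of Corollary 1 with $\eta$ fixed. It also satisfies (1) for means under (8), provided that $L^2/\eta=o(n^{1/5})$.*

*Proof* The treatment of step 2 is that of Fithian and Lei. Let $r^{(i)}$ be the size of $\hat R$ when $U_i$ is set to zero. If $i\in\hat R$, then $|\hat R|=r^{(i)}$ and $U_i\le r^{(i)}/D_i(T_n;c)$. Integrating over $U_i$ gives

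$$\mathrm{FDR}_P\le\sum_{i\in I(P)}E\Big[\frac{1\{i\in R^+\}}{D_i(T_n;c)}\Big].$$

Fix $i\in I(P)$ and $\epsilon>\epsilon_n(\delta_1,P)$, and take a coupling (4) with $z=S+Z\Sigma_i$. Suppose that the distance is at most $\delta_1$ and that $|Z|\le\tau$, and let $|t|\le\tau$.

In coordinates where $|T_{n,j}|$ and $|z_j|$ are both below $M$, the vectors $T_n^{i,t}$ and $S+t\Sigma_i$ differ by at most $2\delta_1$. In the other coordinates both exceed $\tau$ in absolute value. By (2), their values of $\log q_j$ differ by at most $\eta$, and the same holds for $T_n$ and $z$.

Hence $D_i(T_n;c)\ge D_i(z;e^{-\eta}c)$, and $i\in R^+$ implies

$$\mu\{t:q_i(S+t\Sigma_i)\le q_i(S+Z\Sigma_i)\}\le(1-\eta)\alpha/s,$$

where $\mu$ has density $\phi(t)/D_i(S+t\Sigma_i;e^{-\eta}c)$ on $[-\tau,\tau]$. Given $S$, the values of $Z$ satisfying this inequality have $\mu$-measure at most $(1-\eta)\alpha/s$.

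Each term of the sum is therefore at most $(1-\eta)\alpha/s+\gamma^2+\epsilon$. Since $s\gamma^2\le\alpha\eta$, the bound follows. For fixed $s$, use the coupling in Corollary 1. For means, the ratio of the right side of (11) to $\delta_1$ is at most $C\{xn^{-1/5}+x^{9/4}n^{-1/2}\}$ with $x=L^2/\eta$, which tends to zero. □

## 8 Conclusion

The bootstrap stepdown procedure of RSW can exceed its level without exchangeability, and it is not uniformly valid even with it. For two-sided tests under the normal approximations of Corollary 1 or Theorem 3, Algorithm 5.1 is uniformly valid for every correlation matrix. Its plain version attains the FDR that BH has under independence. For sub-exponential means, the number of hypotheses may grow exponentially in a small power of $n$.

We have not treated one-sided hypotheses or non-normal limit laws, and we have not studied finite-sample performance numerically. The exponent $2/45$ is not claimed to be sharp. The most useful next step would be a procedure that is exact in the sense of Theorem 3(i) and as cheap as Algorithm 7.1.

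## References

Benjamini Y, Hochberg Y (1995) Controlling the false discovery rate: a practical and powerful approach to multiple testing. J R Stat Soc Ser B 57:289–300

Benjamini Y, Yekutieli D (2001) The control of the false discovery rate in multiple testing under dependency. Ann Stat 29:1165–1188

Chernozhukov V, Chetverikov D, Kato K (2013) Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. Ann Stat 41:2786–2819

Dobriban E (2026) The Benjamini–Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208

Fithian W, Lei L (2022) Conditional calibration for false discovery rate control under dependence. Ann Stat 50:3091–3118

Ghosh D, Sarkar SK (2026) Further results on controlling the false discovery rate in two-sided Gaussian mean testing. arXiv:2608.21267

Koltchinskii VI (1994) Komlós–Major–Tusnády approximation for the general empirical process and Haar expansions of classes of functions. J Theor Probab 7:73–118

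Komlós J, Major P, Tusnády G (1976) An approximation of partial sums of independent RV's, and the sample DF. II. Z Wahrsch Verw Geb 34:33–58

Lei L (2026) How much can Gaussian dependence inflate the Benjamini–Hochberg procedure's FDR? arXiv:2607.14812

Liu W, Shao QM (2014) Phase transition and regularized bootstrap in large-scale t-tests with false discovery rate control. Ann Stat 42:2003–2025

Ramdas A (2026) Anchored multiple testing: a transparent use of e-closure to improve FDR procedures. arXiv:2610.11279

Romano JP, Shaikh AM, Wolf M (2008a) Control of the false discovery rate under dependence using the bootstrap and subsampling. Test 17:417–442

Romano JP, Shaikh AM, Wolf M (2008b) Rejoinder on: Control of the false discovery rate under dependence using the bootstrap and subsampling. Test 17:461–471

Storey JD, Taylor JE, Siegmund D (2004) Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. J R Stat Soc Ser B 66:187–205

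Strassen V (1965) The existence of probability measures with given marginals. Ann Math Stat 36:423–439

Su WJ (2018) The FDR-linking theorem. arXiv:1812.08965

Troendle JF (2000) Stepwise normal theory test procedures controlling the false discovery rate. J Stat Plann Inference 84:139–158

Wei Z (2026) Uniform FDR consistency of the Benjamini–Hochberg procedure under Gaussian dependence. arXiv:2611.40273
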